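# Sequential Clustering of Data Sequences with a Finite Buffer: The Exact Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential clustering of $M$ data sequences in dimension $d$ when the samples are held in a buffer that is erased every $B$ rounds, and only $S$ bits survive each erasure. The memory-efficient sequential spectral clustering algorithm SEQ-SPEC-B has this form. We ask which error exponent such algorithms can attain and what the surviving bits should describe. For sub-Gaussian sequences with a common mean in each cluster, we find the minimax exponent exactly as $M,d\to\infty$. For $K$ equal clusters at mutual distance $\Delta$, it is
$$\frac{\Delta^2}{2}\left(1-\frac{2^{-2R/(K-1)}}{1+\beta\Delta^2/(2K)}\right),\qquad R=\lim\frac Sd,\quad \beta=\lim\frac{MB}{d}.$$
For a general arrangement of the clusters, it is the value of a convex program. The optimal algorithm, SEQ-WZ, stores one Wyner–Ziv description of the cluster means and decodes it in every block, using the buffer as side information. The converse holds for all algorithms and stopping rules. We also show that rotation-invariant summaries, including the pairwise distances stored by SEQ-SPEC-B, cannot exceed the exponent for $R=0$ with $o(Md)$ bits.

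## I. Introduction

In data sequence clustering, each item is a stream of independent samples, and items are grouped according to their distributions. The problem has been studied with a fixed sample size [2] and sequentially [3]. A sequential algorithm is judged by its error exponent, the rate at which the error probability decays with the expected stopping time.

Chandran, Reddy and Bhashyam [1] introduced SEQ-SPEC, a sequential form of spectral clustering (SPEC) [4]. Since it stores every sample, they also proposed SEQ-SPEC-B and IA-SEQ-SPEC-B, which use the block estimator [5] of the Maximum Mean Discrepancy (MMD). These algorithms hold $B$ samples per sequence, update a table of pairwise distances, and discard the samples. They are evaluated in [1] by simulation. This design raises a question: *how much of the exponent is lost by discarding the samples, and what is the best thing to keep in their place?*

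Without memory limits, the optimal sample complexity of Gaussian clustering with adaptive sampling is known for vanishing error probability [6], and its dependence on the dimension is studied in [7]. Ndaoud [8] found the effective signal-to-noise ratio for clustering a single high-dimensional batch, and the same factor appears in our formula when $K=2$ and $R=0$. Zhu and Lafferty [9] found a rate-distortion penalty for storing the estimate of a Gaussian mean. Memory-sample tradeoffs are known for distribution testing [10] and for detecting Gaussian mixtures [11], [12]; see [13] for a survey. Those tradeoffs are stated at constant error probability, up to constant or logarithmic factors. We know of no earlier formula for the clustering exponent as a function of the buffer size and the memory per dimension.

In this work, we give such a formula. We first propose SEQ-WZ and find the exponent it attains. We then prove a matching converse. The difficulty is that an algorithm can rewrite its memory in every block and can devote all of it to one doubtful sequence. Finally, we apply the converse to SEQ-SPEC-B. For two clusters, its distance table recovers none of the loss caused by erasing the buffer, whereas one bit per dimension, shared by all sequences, recovers three quarters.

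## II. Problem Setup and Preliminaries

Fix $K\ge2$, positive weights $\pi_k$ summing to one, and distinct points $a_1,\dots,a_K\in\mathbb R^r$ with
$$\sum_k\pi_ka_k=0,\qquad \Sigma:=\sum_k\pi_ka_ka_k^T\succ0 .$$
We call $(\pi,a)$ the *shape* and write $a_{kl}=a_k-a_l$. Any $K$ distinct cluster centers can be written this way in their affine span. Let $\mathcal Z=\{Z\in\mathbb R^{d\times r}:Z^TZ=dI\}$, and let $\nu$ be the uniform law on $\mathcal Z$. A random vector $\xi$ is $v$-sub-Gaussian if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{v\|u\|^2/2}$ for all $u$.

There are $M$ independent data sequences. In round $t$, sequence $i$ gives an i.i.d. sample $X^{(i)}_t\in\mathbb R^d$ with law $p_i$ and mean $\mu_i$. The class $\mathcal P$ consists of the problem instances in which $X_t^{(i)}-\mu_i$ is 1-sub-Gaussian and
$$\mu_i=c+d^{-1/2}Za_{\sigma_i},\qquad c\in\mathbb R^d,\quad Z\in\mathcal Z,\quad \sigma\in[K]^M,$$
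where the number $M_k$ of sequences with label $k$ satisfies $|M_k-\pi_kM|\le\sqrt M$. The shape is known, while $c$, $Z$, $\sigma$ and the noise laws are unknown. We write $\mathcal P_G$ for the subclass with $c=0$ and $p_i=\mathcal N(\mu_i,I)$. The samples may be feature vectors of a kernel, in which case $\|a_{kl}\|$ is the MMD between clusters $k$ and $l$.

The goal is the partition defined by $\sigma$. For large $M$, this is also the true clustering in the sense of [1], for these distances and any fixed affinity bandwidth. Indeed, the $K\times K$ Gaussian affinity matrix of the centers is positive definite. Hence, for large $M$, the normalized $M\times M$ affinity matrix with zero diagonal is positive definite on cluster-constant vectors and negative definite on their orthogonal complement. SPEC therefore maps the clusters to $K$ orthonormal points.

A *$(B,S)$-algorithm* reads the data in blocks of $B$ rounds. In block $b$, it sees all $MB$ samples, the index $b$, a read-only random seed $\zeta$, and a state $W_{b-1}\in\{0,1\}^S$. After an arbitrary randomized computation, it either writes $W_b$ or stops and outputs a partition. Its stopping time $N\in\{B,2B,\dots\}$ is counted in rounds. It is *$\delta$-correct* on a class if its error probability is at most $\delta$ on every instance of that class. Put $\lambda=\ln(1/\delta)$, and let $N^*$ be the infimum of $\sup_{\mathcal P}\mathbb E[N]$ over $(B,S)$-algorithms that are $\delta$-correct on $\mathcal P$.

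With $D_\beta=(I+\beta\Sigma)^{-1}$, define
$$\mathcal D(R,\beta)=\{D:\ 0\prec D\preceq D_\beta,\ \ \det D\ge 2^{-2R}\det D_\beta\},$$
$$E(R,\beta)=\max_{D\in\mathcal D(R,\beta)}\ \min_{k\ne l}\ \tfrac12\,a_{kl}^T(I-D)\,a_{kl}.\tag{1}$$
Here $D_\beta$ is the error covariance of a row of $Z$ estimated from one block. The set $\mathcal D(R,\beta)$ contains the error covariances reachable with $R$ further bits per row. Its elements are the matrices $D_\beta^{1/2}2^{-2RQ}D_\beta^{1/2}$ with $Q\succeq0$ and $\operatorname{tr}Q\le1$. Since $Q$ ranges over a fixed compact set, $E$ is continuous. Taking $Q=I/r$ shows that $E(R,\beta)>0$ for $R>0$.

## III. Sequential Wyner–Ziv Clustering Algorithm (SEQ-WZ)

SEQ-WZ makes a tentative decision and then tries to confirm it, as in the feedback scheme of Yamamoto and Itoh [15]. Its parameters are an integer $m\ge2$ and a small $\varepsilon>0$. Let $\beta'=(1-1/m)\beta$ and $\Gamma=\beta'\Sigma$. Let $D$ attain $E(R-2\varepsilon,\beta')$, and put
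$$E'=\min_{k\ne l}\tfrac12a_{kl}^T(I-D-2\varepsilon I)a_{kl}.$$
Lemma 4 in the Appendix gives a Wyner–Ziv encoder $f$ and decoder $g$ for $D$. They act on chunks of $p$ rows and use at most $R-\varepsilon$ bits per row, where $p$ does not depend on $d$.

Let $q$ be $d/\ln^2d$ rounded up to a multiple of $p$. Let $t_1,t_2,t_3$ be
$$\sqrt d\,\ln^2d,\qquad (d/M)\ln d,\qquad (1+\varepsilon)(1+1/m)\lambda/E',$$
each rounded up to a multiple of $B$. Given tentative labels, a set $\mathcal I$ of sequences and a stretch of rounds, let $\bar X_{\mathcal I,k}$ be the average of the samples from the members of $\mathcal I$ labelled $k$. Define
$$\mathsf Z(\mathcal I)=\sqrt d\sum_k\pi_k\bar X_{\mathcal I,k}\,a_k^T\Sigma^{-1}.\tag{2}$$
When the labels are correct, this is an unbiased estimate of $Z$.

> **Algorithm 1: SEQ-WZ**
> 1. **Input:** the shape, $\delta$, $m$, $\varepsilon$.
> 2. **repeat**
> 3. Read a new uniform orthogonal matrix from the seed, and apply it to all samples of this attempt.
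> 4. Compute tentative labels $\hat\sigma$.
> 5. Estimate $Z$ and store only its encoding under $f$.
> 6. For $t_3$ rounds, decode in every block and update the counters $T_{i,J}$.
> 7. **until** every $T_{i,J}\ge1+\sqrt{2(1+1/m)t_3(\lambda+1)}$
> 8. **Output:** the partition defined by $\hat\sigma$.

**Tentative labels (Line 4).** Run $\lceil\ln d\rceil$ trials, each with $K$ independent uniform pivot sequences $j_1,\dots,j_K$. Use only the first $q$ coordinates, and subtract from each sample the average of its round. Over $t_1$ rounds, store the averages $\hat y_{j_k}$ of the pivots. Over $t_1$ further rounds, with averages $\hat y'_i$, accumulate only the scores $s_{ik}=(d/q)\langle\hat y_{j_k},\hat y_i'\rangle$. Round each score to the nearest entry of the Gram matrix of $a_1,\dots,a_K$.

A trial is accepted if some labelling $\hat\sigma$ obeys the size constraint of $\mathcal P$ and satisfies $\hat\sigma_{j_k}=k$ and $s_{ik}=\langle a_{\hat\sigma_i},a_k\rangle$ for all $i,k$. Keep the first accepted labelling. If there is none, the attempt fails.

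**Encoding (Line 5).** Compute an estimate $\tilde Z$ from $\mathsf Z([M])$ in groups of $q$ rows, using $t_2$ new rounds for each group. Encode each group with $f$ and discard it before starting the next.

**Confirmation (Line 6).** Split the sequences into $m$ folds, dividing each tentative cluster as evenly as possible. Let $F_l$ consist of the first $Km$ sequences labelled $l$. Let $\mathcal I_\phi$ contain the sequences that lie neither in fold $\phi$ nor in any $F_l$. In each block and for each fold $\phi$, compute from the buffer
$$Y_0=\mathsf Z(\mathcal I_\phi)\Gamma^{1/2},\qquad Y=Y_0+G_0\,(I+\Gamma-Y_0^TY_0/d)_+^{1/2}.\tag{3}$$
Here $G_0$ is a fresh standard Gaussian matrix and $(\cdot)_+$ is the positive part. The second term raises the noise to the level for which the code was designed.

Decode the stored message with side information $Y$ to obtain $\hat Z$. For each $i$ in fold $\phi$ and each $l\ne k:=\hat\sigma_i$, let $u$ be the unit vector along $\hat Za_{kl}$, or $0$ if this vector vanishes. For each $m$-element set $J\subset F_l$, add to $T_{i,J}$ the quantity
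$$\sum_{t\text{ in the block}}\Big\langle u,\ X_t^{(i)}-\frac1m\sum_{j\in J}X_t^{(j)}\Big\rangle .$$

All real registers hold multiples of $d^{-C}$ in $[-d^C,d^C]$, for a large constant $C$. An overflow makes the attempt fail. Every attempt runs for the same number of rounds.

## IV. Performance Analysis of SEQ-WZ

We show that SEQ-WZ attains $E(R,\beta)$ (Theorem 1) and that no algorithm does better (Theorem 2). This section gives sketches, and the Technical Appendix gives complete proofs. All limits are taken as $d\to\infty$ with the shape fixed.

**Assumption 1.** $M\to\infty$, $MB/d\to\beta\in[0,\infty)$ and $\delta\to0$.

**Assumption 2.** $M\ln d=o(d)$ and $(\sqrt d+d/M)\ln^4d\le\lambda\le d^{O(1)}$.

Assumption 2 is used only for achievability. It makes the labels and counters negligible in memory, and Lines 4 and 5 negligible in time. It allows $B=1$, the usual streaming model, for which $\beta=0$.

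**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $S/d\to R\in(0,\infty)$. For every $0<E_0<E(R,\beta)$, there are $m$ and $\varepsilon$ such that, for all large $d$, SEQ-WZ is a $(B,S)$-algorithm, is $\delta$-correct on $\mathcal P$, and satisfies $\sup_{\mathcal P}\mathbb E[N]\le\lambda/E_0$.*

*Proof sketch.* If the tentative partition is wrong, a pigeonhole argument gives a counter with zero drift. If it is right, the decoding error has covariance close to $D$ in most blocks. Every counter then grows by at least about $\sqrt{2E'}$ per round. ∎

**Theorem 2.** *Let Assumption 1 hold, and let $S/d\to R\in[0,\infty)$. Every sequence of $(B,S)$-algorithms that are $\delta$-correct on $\mathcal P_G$ satisfies*
$$\limsup\frac{\lambda}{\sup_{\mathcal P_G}\mathbb E[N]}\le E(R,\beta).$$

*Proof sketch.* Draw $Z$ uniformly. At a typical block, a transport inequality gives $Z=GC+(Z-GC)$, where $G$ is a Gaussian matrix independent of the state and the buffer. The matrix $D=C^TC$ is nearly feasible in (1). Relabelling one sequence shifts its mean, and this shift splits into two corresponding parts. The Gaussian part has a negligible effect on the next state for some sequence in each cluster, because the $S$ bits are divided among $M$ sequences. The other part contributes a divergence of at most $\frac12a_{kl}^T(I-D)a_{kl}$ per round. ∎

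**Corollary 1.** *Under the conditions of Theorem 1, $\ln(1/\delta)/N^*\to E(R,\beta)$. For equal weights and $\|a_{kl}\|=\Delta$ for all $k\ne l$,*
$$E(R,\beta)=\frac{\Delta^2}2\left(1-\frac{2^{-2R/(K-1)}}{1+\gamma}\right),\qquad\gamma=\frac{\beta\Delta^2}{2K}.\tag{4}$$

*Proof.* The limit follows from Theorems 1 and 2. In the symmetric case, $r=K-1$, $\Sigma=\frac{\Delta^2}{2K}I$, and the average of $a_{kl}a_{kl}^T$ over pairs is $\Delta^2I/r$. Hence
$$\max_{k\ne l}a_{kl}^TDa_{kl}\ge\Delta^2\operatorname{tr}(D)/r\ge\Delta^2(\det D)^{1/r},$$
with equality when $D$ is a multiple of $I$. ∎

## V. Limits of Memory Efficient Spectral Clustering (SEQ-SPEC-B/IA-SEQ-SPEC-B)

Call an algorithm *rotation-invariant* if, for every $(\zeta,b,W_{b-1})$, the law of its next state or output is unchanged when one orthogonal matrix is applied to all samples of the block.

**Theorem 3.** *Let Assumption 1 hold, and let $S=o(Md)$. Every sequence of rotation-invariant $(B,S)$-algorithms that are $\delta$-correct on $\mathcal P_G$ satisfies*
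$$\limsup\frac{\lambda}{\sup_{\mathcal P_G}\mathbb E[N]}\le E(0,\beta).$$

*Proof sketch.* The state is independent of $Z$, so it does not reduce $\det D$ in the proof of Theorem 2. ∎

With a Gaussian kernel, or any radial kernel, SEQ-SPEC-B and IA-SEQ-SPEC-B are rotation-invariant. They carry $O(M^2)$ numbers between blocks. Under Assumption 2 and with $O(\ln d)$ bits per number, this is $o(Md)$ bits. Delaying their decision to the end of a block adds fewer than $B=o(\lambda)$ rounds. Theorem 3 therefore applies to every choice of bandwidths and stopping threshold that makes them $\delta$-correct on $\mathcal P_G$. In the setting of (4), their expected stopping time is asymptotically at least $1+1/\gamma$ times the value $2\lambda/\Delta^2$ attainable with unlimited memory.

## VI. Numerical Results

Table I evaluates (4) for two equal clusters. Half a bit per dimension has the same effect as doubling $1+\gamma$. When $\beta=\Delta=1$, so that $\gamma=1/4$, SEQ-WZ with one bit per dimension has at least four times the exponent of SEQ-SPEC-B. If also $M\gg\sqrt d$, it stores fewer bits between blocks.

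**Table I.** Fraction of the unlimited-memory exponent that is attainable. The column $R=0$ also bounds SEQ-SPEC-B.

| $\gamma$ | $R=0$ | $R=1/2$ | $R=1$ | $R=2$ |
|---|---|---|---|---|
| 0 | 0 | 0.500 | 0.750 | 0.938 |
| 1/4 | 0.200 | 0.600 | 0.800 | 0.950 |
| 1 | 0.500 | 0.750 | 0.875 | 0.969 |
| 4 | 0.800 | 0.900 | 0.950 | 0.988 |

## VII. Conclusions

We determined the error exponent of sequential clustering with an erasable buffer and a bounded number of persistent bits per dimension. The buffer and the persistent bits reduce the loss multiplicatively, and a Wyner–Ziv description of the cluster means is an optimal use of those bits. The converse applies to any nonparametric algorithm whose guarantee covers the Gaussian instances. The achievability result assumes a known shape and a common mean within each cluster. We do not determine the exponent for fixed $M$, or for clusters with spread-out means such as the rings simulated in [1].

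---

# Technical Appendix

## A. Proof that SEQ-WZ attains the exponent (Theorem 1)

By continuity of $E$, we can choose $m$ and $\varepsilon$ so that $E'>(1+\varepsilon)(1+1/m)E_0$. We argue along an arbitrary sequence of instances in $\mathcal P$, so all limits are uniform over $\mathcal P$. Given the rotation in Line 3, the samples remain independent with 1-sub-Gaussian noise. We write $Z$ for the rotated matrix, which has law $\nu$.

**Memory and time.** The message uses at most $(R-\varepsilon)d$ bits. Everything else fits in $O(q+M)$ registers of $O(\ln d)$ bits, which is $o(d)$ bits. An attempt has polynomially many rounds, so for large $C$ the accumulated rounding error of each register is at most $d^{-2}$. Every register holds a quantity in which $c$ cancels, so overflow has probability $o(1)$.

Since $B=O(d/M)$, Lines 4 and 5 take $O((\sqrt d+d/M)\ln^3d)=o(\lambda)$ rounds. An attempt therefore takes $(1+o(1))t_3$ rounds.

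**A wrong partition is rarely confirmed.** Consider a counter $T_{i,J}$ with $i$ in fold $\phi$. Condition on the seed, on Lines 4 and 5, on the matrices $G_0$ and on the samples of $\mathcal I_\phi$. This fixes the directions $u_b$ used for this counter in the blocks of Line 6. The set $\mathcal I_\phi$ excludes $i$ and $J$, and $i\notin J$. Hence, up to rounding,
$$T_{i,J}=B\sum_b\Big\langle u_b,\ \mu_i-\frac1m\sum_{j\in J}\mu_j\Big\rangle+\text{a }(1+1/m)t_3\text{-sub-Gaussian term}.\tag{5}$$

Each $F_l$ has $Km$ elements, so it contains an $m$-element set $J_l$ with a common true label $\rho(l)$. Suppose that $\sigma_i\ne\rho(l)$ whenever $\hat\sigma_i\ne l$. Taking $i\in J_k$ shows that $\rho$ is injective, hence a permutation. Then $\sigma_i=\rho(\hat\sigma_i)$ for all $i$, and the tentative partition is right.

So if the partition is wrong, there are $i$ and $l\ne\hat\sigma_i$ with $\sigma_i=\rho(l)$. This pair is determined before Line 6, and the drift in (5) vanishes for $T_{i,J_l}$. That counter passes Line 7 with probability at most $e^{-\lambda-1}=\delta/e$.

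**The tentative partition is right with probability $1-o(1)$.** Let $y_i$ be the first $q$ coordinates of $\mu_i-\frac1M\sum_j\mu_j$. The first $q$ rows $Z_q$ of $Z$ satisfy $Z_q^TZ_q/q\to I$ in probability, and $\frac1M\sum_ja_{\sigma_j}\to0$. Hence $(d/q)\langle y_j,y_i\rangle=\langle a_{\sigma_j},a_{\sigma_i}\rangle+o_P(1)$, uniformly in $i$ and $j$.

Write $\hat y_j=y_j+\xi_j$ and $\hat y_i'=y_i+\xi_i'$. Given the rotation, the two noises are independent and $(1/t_1)$-sub-Gaussian. By Lemma 8 and the sub-Gaussian tail bound, with probability $1-O(d^{-2})$,
$$|\langle\hat y_j,\hat y_i'\rangle-\langle y_j,y_i\rangle|\le|\langle\xi_j,y_i\rangle|+|\langle\hat y_j,\xi'_i\rangle|=O\!\left(\sqrt{\tfrac{\ln d}{t_1}}\Big(1+\sqrt{\tfrac q{t_1}}\Big)\right)=o(q/d).$$
There are $O(M\ln d)=o(d)$ scores. So with probability $1-o(1)$, every rounded score $s_{ik}$ equals $\langle a_{\sigma_i},a_{\sigma_{j_k}}\rangle$.

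On this event, a trial with $\sigma_{j_k}=k$ for all $k$ is accepted. Each trial has such pivots with probability tending to $\prod_k\pi_k>0$, so some trial is accepted with probability $1-o(1)$.

In any accepted trial, the points $a_{\sigma_{j_k}}$ have the same Gram matrix as the points $a_k$. Thus $a_{\sigma_{j_k}}=Oa_k$ for an orthogonal matrix $O$, and $a_{\sigma_i}=Oa_{\hat\sigma_i}$ for all $i$. So $(ZO,\hat\sigma)$ is a valid representation of the same instance. There are at most $K!$ valid labellings. By a union bound, it suffices to analyze Lines 5 and 6 with one of them fixed in advance. We call it $\sigma$.

**The right partition is confirmed with probability $1-o(1)$.** Suppose that $\mathcal I$ contains $(1+o(1))\alpha\pi_kM$ members of each cluster $k$, and that (2) uses $t$ rounds. Given the rotation, for each $x\in\mathbb R^r$ the vector $(\mathsf Z(\mathcal I)-Z)x$ is sub-Gaussian with parameter
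$$(1+o(1))\,d\sum_k\frac{\pi_k^2(a_k^T\Sigma^{-1}x)^2}{\alpha\pi_kMt}=(1+o(1))\frac{d}{\alpha Mt}\,x^T\Sigma^{-1}x.\tag{6}$$
Taking $\alpha=1$ and $t=t_2$ gives $\|\tilde Z-Z\|_F^2=O_P(d/\ln d)$.

Fix a block and a fold, and put $\Xi_0=Y_0-Z\Gamma^{1/2}$. If $\beta=0$, then $\Xi_0=0$. Otherwise, (6) with $\alpha=1-1/m$ and $t=B$ shows that $\Xi_0x$ is $(1+o(1))\|x\|^2$-sub-Gaussian. In both cases $Z^T\Xi_0/d\to0$ in probability. Lemma 8, applied on finite nets of the unit sphere of $\mathbb R^r$, gives $\Xi_0^T\Xi_0/d\preceq(1+o_P(1))I$. Therefore
$$(I+\Gamma-Y_0^TY_0/d)_+=I-\Xi_0^T\Xi_0/d+o_P(1).$$
By (3), the matrix $\Xi=Y-Z\Gamma^{1/2}$ satisfies $[Z\ \Xi]^T[Z\ \Xi]/d\to I_{2r}$ in probability. By Line 3, the law of $[Z\ \Xi]$ is invariant under left multiplication by orthogonal matrices. Lemma 4(b) now gives, with probability $1-o(1)$,
$$(\hat Z-Z)^T(\hat Z-Z)/d\preceq D+2\varepsilon I.\tag{7}$$
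This probability is the same for every block. By Markov's inequality, (7) holds for all $m$ folds in all but an $o_P(1)$ fraction of the blocks.

Put $x=Za_{kl}/\sqrt d$ and $\hat x=\hat Za_{kl}/\sqrt d$. Under (7), $\|\hat x-x\|^2\le\|x\|^2-2E'$. Thus $\langle\hat x,x\rangle>0$, and the squared distance from $x$ to the line through $\hat x$ is at most $\|x\|^2-2E'$. It follows that $\langle u,x\rangle\ge\sqrt{2E'}$. In the remaining blocks, $\langle u,x\rangle\ge-\|a_{kl}\|$.

All drifts in (5) are therefore at least $t_3(\sqrt{2E'}-o_P(1))$, simultaneously. The threshold in Line 7 is $(1+o(1))t_3\sqrt{2E'/(1+\varepsilon)}$. Each of the $O(M)$ noise terms exceeds half of this gap with probability $e^{-\Omega(\lambda)}$, and $\ln M=o(\lambda)$. So all counters pass with probability $1-o(1)$.

**Conclusion.** The attempts are i.i.d. Each stops with probability $1-o(1)$ and errs with probability at most $\delta/e$. For large $d$, the total error probability is at most $\delta$, and $\mathbb E[N]=(1+o(1))t_3\le\lambda/E_0$. ∎

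## B. Proof of the converse (Theorem 2)

We may assume $\sup_{\mathcal P_G}\mathbb E[N]<\infty$. Fix $\eta\in(0,1/2)$ and a labelling $\sigma$ with $|M_k-\pi_kM|\le1$. For large $M$, changing one label gives another instance of $\mathcal P_G$ with a different partition. Draw $Z\sim\nu$.

Let $A$ be the $M\times r$ matrix with rows $a_{\sigma_j}^T$. Let column $j$ of $X\in\mathbb R^{d\times M}$ be $\sqrt B$ times the block average of sequence $j$. Then $X$ equals
$$\Theta=\sqrt{B/d}\,ZA^T$$
plus standard Gaussian noise. The rest of the block is independent of $X$, with a law that does not depend on the instance.

Record a final output only as "the partition of $\sigma$" or "another partition". For each $\omega=(\zeta,b,W_{b-1})$, a step of the algorithm is then a channel from $X$ to a symbol $V$ with at most $2^S+2$ values. Let $P^\omega_\Theta$ be the law of $V$, and put $s=\ln(2^S+2)$.

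**Step 1: reduction to one block.** Let $n$ be the least integer with $\mathbb P[N>nB]\le\eta$, where the probability includes the draw of $Z$. Put $\bar n=\sum_{b\le n}\mathbb P[N\ge bB]$, so that $\eta n\le\bar n\le\mathbb E[N]/B$. Define the law of $(Z,\omega)$ at a typical block by
$$\bar{\mathbb E}\,\psi(Z,\omega)=\frac1{\bar n}\sum_{b\le n}\mathbb E\big[\mathbf 1\{N\ge bB\}\,\psi(Z,(\zeta,b,W_{b-1}))\big].$$

Let $\Theta'$ result from changing the label of sequence $i$ from $k$ to $l$. Consider the event that the partition of $\sigma$ is output within $n$ blocks. Under $\Theta'$, its probability is at most $\delta$ for every $Z$. Under $\Theta$, its probability averages at least $1-\eta-\delta$.

For each $Z$, apply data processing to the seed and the first $n$ symbols. The binary divergence between probabilities $x$ and $y$ is at least $x\ln(1/y)-\ln2$. Using the chain rule and averaging over $Z$, we obtain
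$$(1-\eta-\delta)\lambda-\ln2\le\bar n\ \bar{\mathbb E}\,\mathrm{KL}(P^\omega_\Theta\|P^\omega_{\Theta'}).\tag{8}$$

For $\omega=(\zeta,b,w)$, let $\varphi(\omega)=\mathbb P[N\ge bB,\ W_{b-1}=w\mid\zeta]$. At a typical block, the density of $Z$ given $\omega$, with respect to $\nu$, is at most $1/\varphi(\omega)$. By Jensen's inequality,
$$\bar{\mathbb E}\,\mathrm{KL}(P_{Z|\omega}\|\nu)\le\ln\bar{\mathbb E}\frac1{\varphi(\omega)}\le\ln\frac{n2^S}{\bar n}\le S\ln2+\ln\frac1\eta.\tag{9}$$
Steps 2–4 take place under this law, and in them we drop the bar from $\bar{\mathbb E}$.

**Step 2: the part of $Z$ that the algorithm does not know.** Let $X'=\Theta+\sqrt{1-\eta}\,\xi'$ with fresh standard Gaussian noise $\xi'$, and put $U=(\omega,X')$. The actual input can be generated by adding independent noise of variance $\eta$ to $X'$. A sufficient statistic for $Z$ in $X'$ is
$$Y=\frac{X'A(A^TA)^{-1/2}}{\sqrt{1-\eta}}=Z\Gamma_d^{1/2}+\Xi,\qquad\Gamma_d=\frac{B\,A^TA}{(1-\eta)d}\to\frac{\beta\Sigma}{1-\eta},$$
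where $\Xi$ is standard Gaussian and independent of $(Z,\omega)$.

Since $\mathbb E[Y^TY]/d=I+\Gamma_d$, the Gaussian maximum entropy bound gives $I(Z;X'\mid\omega)\le\frac d2\ln\det(I+\Gamma_d)$. Together with (9),
$$\kappa:=\frac1d\,\mathbb E\,\mathrm{KL}(P_{Z|U}\|\nu)\le\frac{S\ln2+\ln(1/\eta)}d+\frac12\ln\det(I+\Gamma_d).\tag{10}$$

Take $G$ and $C$ from Lemma 1, and put $D=C^TC$. Expanding the product gives
$$\mathbb E[(Z-GC)^T(Z-GC)]/d=I-D.\tag{11}$$
The linear estimate $\hat Z=Y\Gamma_d^{1/2}(I+\Gamma_d)^{-1}$ satisfies $\mathbb E[(Z-\hat Z)^T(Z-\hat Z)]/d=(I+\Gamma_d)^{-1}$. It is a function of $U$, so it is independent of $G$. Hence
$$0\preceq\mathbb E[(Z-\hat Z-GC)^T(Z-\hat Z-GC)]/d=(I+\Gamma_d)^{-1}-D.$$
Lemma 1 also gives $\det D\ge e^{-2\kappa}-o(1)$. In view of (10),
$$\text{every limit point of }D\text{ lies in }\mathcal D\big(R,\beta/(1-\eta)\big).\tag{12}$$
The matrix $D$ does not depend on $i$, $k$ or $l$.

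**Step 3: splitting the shift.** The matrices $\Theta$ and $\Theta'$ differ only in column $i$, where $\Theta_i'-\Theta_i=u+e$ with
$$u=\sqrt{B/d}\;GCa_{lk},\qquad e=\sqrt{B/d}\,(Z-GC)a_{lk}.$$
Here $u\sim\mathcal N(0,\tau I_d)$ with $\tau=(B/d)a_{kl}^TDa_{kl}=O(B/d)$. By (11), $\mathbb E\|e\|^2=Ba_{kl}^T(I-D)a_{kl}$.

Let $Q_x$ be the law of $V$ when column $i$ of the input is $\mathcal N(x,I)$ and every other column $j$ is $\mathcal N(X'_j,\eta I)$, independently. Given $(Z,\omega)$, the averages of $Q_{\Theta_i}$ and $Q_{\Theta'_i}$ over $X'$ are $P^\omega_\Theta$ and $P^\omega_{\Theta'}$. Convexity of the divergence, Lemma 2 applied pointwise, and Minkowski's inequality give
$$\sqrt{\mathbb E\,\mathrm{KL}(P^\omega_\Theta\|P^\omega_{\Theta'})}\le\sqrt{\mathbb E\,\mathrm{KL}(Q_{\Theta_i}\|Q_{\Theta_i+u})}+\sqrt{\tfrac B2\,a_{kl}^T(I-D)a_{kl}}.\tag{13}$$

**Step 4: the Gaussian part is negligible for some $i$.** Obtain $X^\circ$ from $X'$ by replacing column $i$ with $\Theta_i+\sqrt{1-\eta}\,\xi^\circ$, where $\xi^\circ$ is fresh standard Gaussian noise. Then $U^\circ=(\omega,X^\circ)$ has the same law as $U$.

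Given $U^\circ$, let $\tilde Q_y$ be the law of $V$ on the input $X^\circ+\sqrt\eta\,\xi''$ with $y$ added to column $i$, where $\xi''$ is standard Gaussian. Averaging $\tilde Q_y$ over $\xi^\circ$ gives $Q_{\Theta_i+y}$. By convexity,
$$\mathbb E\,\mathrm{KL}(Q_{\Theta_i}\|Q_{\Theta_i+u})\le\mathbb E\,\mathrm{KL}(\tilde Q_0\|\tilde Q_u).\tag{14}$$

The matrix $G$ is independent of $(\omega,(X'_j)_{j\ne i})$, and $X_i^\circ$ depends on the earlier variables only through $Z$. Hence
$$I(G;U^\circ)\le I(Z;X_i^\circ)\le\frac{\mathbb E\|\Theta_i\|^2}{2(1-\eta)}\le B\|a_k\|^2 .$$
By Lemma 5, there is a standard Gaussian matrix $G'$, independent of $U^\circ$, with $\mathbb E\|G-G'\|_F^2\le2B\|a_k\|^2$. The vector $u'=\sqrt{B/d}\,G'Ca_{lk}$ has law $\mathcal N(0,\tau I)$, is independent of $U^\circ$, and satisfies $\mathbb E\|u-u'\|^2\le2\tau B\|a_k\|^2$.

For fixed $\omega$ and a fixed matrix $x$, let $\iota_j(\omega,x)$ be the mutual information between column $j$ of $\xi''$ and the symbol $V$ produced from $x+\sqrt\eta\,\xi''$. The columns are independent, so $\sum_j\iota_j\le s$ pointwise. We may therefore choose $i$ with label $k$ such that
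$$\mathbb E\,\iota_i(U^\circ)=\mathbb E\,\iota_i(U)\le s/M_k.$$

Assumption 1 gives $B/d\to0$, so $\tau/\eta\le1/2$ for large $d$. Apply Lemma 2 with variance $\eta$, and then Lemma 3 conditionally on $U^\circ$:
$$\begin{aligned}\mathbb E\,\mathrm{KL}(\tilde Q_0\|\tilde Q_u)&\le2\,\mathbb E\,\mathrm{KL}(\tilde Q_0\|\tilde Q_{u'})+\frac{\mathbb E\|u-u'\|^2}\eta\\&\le\frac{2\tau s}{\eta M_k}+\frac{d\tau^2}{\eta^2}+\frac{2\tau B\|a_k\|^2}\eta\\&=B\cdot O_\eta\Big(\frac s{Md}+\frac Bd\Big)=o(B).\end{aligned}\tag{15}$$

**Conclusion.** Combining (8) with (13)–(15), we get for every $k\ne l$
$$(1-\eta-\delta)\lambda-\ln2\le\Big(\tfrac12a_{kl}^T(I-D)a_{kl}+o(1)\Big)\sup_{\mathcal P_G}\mathbb E[N].$$
Minimize over $k\ne l$ and use (12). The limit superior in the theorem is then at most $E(R,\beta/(1-\eta))/(1-\eta)$. Let $\eta\to0$ and use the continuity of $E$. ∎

## C. Proof of the bound for rotation-invariant algorithms (Theorem 3)

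Follow Appendix B. Orthogonal matrices act transitively on $\mathcal Z$ and preserve the noise law. For a rotation-invariant algorithm, $P^\omega_\Theta$ therefore does not depend on $Z$. Hence $Z$ is independent of the seed and the symbols, and so it is independent of $\omega$ at a typical block.

The left side of (9) is thus zero. The first term on the right side of (10) can be dropped, and (12) holds with $R=0$. The only other use of $S$ is in (15), where $S=o(Md)$ suffices. ∎

## D. Technical results to prove the main theorems

Lemma 1 is a matrix form of the sharpened Talagrand inequality of [16]. We write $h$ for differential entropy and $h_0=\frac12\ln(2\pi e)$.

**Lemma 1.** *Let $Z\in\mathcal Z$ and $U$ be random, with $\kappa=\frac1d\mathbb E\,\mathrm{KL}(P_{Z|U}\|\nu)<\infty$. On an enlarged probability space, there is a standard Gaussian matrix $G\in\mathbb R^{d\times r}$, independent of $U$, such that $C=\mathbb E[G^TZ]/d$ satisfies $\det C\ge e^{-\kappa}-O_r(d^{-1/2})$.*

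*Proof.* Let $H$ be an independent standard Gaussian $d\times r$ matrix. Put $\Lambda=(H^TH/d)^{1/2}$ and $Z^\circ=Z\Lambda$. The polar factor $H\Lambda^{-1}$ has law $\nu$ and is independent of $\Lambda$. Hence $\mathrm{KL}(P_{Z^\circ|U}\|P_H)=\mathrm{KL}(P_{Z|U}\|\nu)$. Since $\mathbb E\|Z^\circ\|_F^2=dr$, it follows that $h(Z^\circ\mid U)=dr\,h_0-d\kappa$.

Order the entries of $Z^\circ$ column by column. Let $F_{jk}$ be the conditional distribution function of $Z^\circ_{jk}$ given $U$ and the earlier entries, and let $h_{jk}$ be the corresponding conditional entropy. Put $G_{jk}=\Phi^{-1}(F_{jk}(Z^\circ_{jk}))$, where $\Phi$ is the standard normal distribution function. Each $G_{jk}$ is standard normal given $U$ and the earlier entries. Thus $G$ is standard Gaussian and independent of $U$, and $C^\circ=\mathbb E[G^TZ^\circ]/d$ is triangular.

Lemma 6, applied conditionally, and Jensen's inequality give
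$$C^\circ_{kk}\ge\exp\Big(\frac1d\sum_j(h_{jk}-h_0)\Big).$$
By the chain rule for entropy, $\det C^\circ\ge e^{-\kappa}$.

Finally,
$$\mathbb E\|Z^\circ-Z\|_F^2=d\,\mathbb E\|\Lambda-I\|_F^2\le d\,\mathbb E\|\Lambda^2-I\|_F^2=r(r+1).$$
By Cauchy–Schwarz, the entries of $C$ and $C^\circ$ lie in $[-1,1]$ and differ by $O_r(d^{-1/2})$. Their determinants therefore differ by $O_r(d^{-1/2})$. ∎

Lemma 2 is a case of the triangle-like inequality for Rényi divergences used in [17].

**Lemma 2.** *Let $P_x$ be the output law of a finite-output channel on the input $\mathcal N(x,vI)$. For every law $P$,*
$$\sqrt{\mathrm{KL}(P\|P_y)}\le\sqrt{\mathrm{KL}(P\|P_x)}+\|x-y\|/\sqrt{2v}.$$

*Proof.* Let $\chi=\|x-y\|^2/(2v)$ and $\alpha>0$. The Donsker–Varadhan inequality and data processing for the Rényi divergence of order $1+\alpha$ give
$$\alpha\,\mathbb E_P\ln\frac{P_x}{P_y}\le\mathrm{KL}(P\|P_x)+\ln\mathbb E_{P_x}\Big(\frac{P_x}{P_y}\Big)^\alpha\le\mathrm{KL}(P\|P_x)+\alpha(1+\alpha)\chi.$$
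Hence $\mathrm{KL}(P\|P_y)\le(1+1/\alpha)\mathrm{KL}(P\|P_x)+(1+\alpha)\chi$. Optimize over $\alpha$. ∎

Lemma 3 is in the spirit of reverse hypercontractivity [18]. Its proof uses a noisy coupling like those in [16].

**Lemma 3.** *Let $V$ be the output of a finite-output channel on the input $\xi\sim\mathcal N(0,I_d)$, and let $P_u$ be the output law on the input $\xi+u$. For $0\le\tau\le1/2$,*
$$\mathbb E_{u\sim\mathcal N(0,\tau I)}\,\mathrm{KL}(P_0\|P_u)\le\tau I(\xi;V)+d\tau^2/2 .$$

*Proof.* By Lemma 5, there is a standard Gaussian $G$, independent of $V$, with $\mathbb E\|\xi-G\|^2\le2I(\xi;V)$. Equivalently, $\mathbb E\langle\xi,G\rangle\ge d-I(\xi;V)$.

Put $u=\tau G+\sqrt{\tau(1-\tau)}\,G'$, where $G'$ is a fresh standard Gaussian vector. Then $u\sim\mathcal N(0,\tau I)$ is independent of $V$, and
$$I(\xi;u\mid V)\le I(G;u)=-\tfrac d2\ln(1-\tau).$$
For fixed $u$ and $v$, the Gaussian likelihood ratio and the Donsker–Varadhan inequality give
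$$\begin{aligned}\ln\frac{P_u(v)}{P_0(v)}&=\ln\int e^{\langle u,x\rangle}P_{\xi|v}(dx)-\frac{\|u\|^2}2\\&\ge\mathbb E[\langle u,\xi\rangle\mid u,v]-\mathrm{KL}(P_{\xi|u,v}\|P_{\xi|v})-\frac{\|u\|^2}2 .\end{aligned}$$
Averaging over the independent pair $(u,V)$ yields
$$\mathbb E\,\mathrm{KL}(P_0\|P_u)\le-\tau\big(d-I(\xi;V)\big)-\frac d2\ln(1-\tau)+\frac{d\tau}2 .$$
The claim follows from $-\ln(1-\tau)\le\tau+\tau^2$. ∎

Part (a) of Lemma 4 is the familiar vector form of Wyner–Ziv coding, with a regularity property added.

**Lemma 4.** *Let $\Gamma=\beta'\Sigma$, $D\in\mathcal D(R',\beta')$ and $\varepsilon>0$.*

*(a) There are an integer $p$, an almost everywhere continuous encoder $f$ on $\mathbb R^{p\times r}$ with at most $(R'+\varepsilon)p$ output bits, and a bounded continuous decoder $g$ with the following property. For independent standard Gaussian $z,\xi\in\mathbb R^{p\times r}$ and $y=z\Gamma^{1/2}+\xi$, the estimate $\hat z=g(f(z),y)$ satisfies $\mathbb E[(\hat z-z)^T(\hat z-z)]/p\preceq D+\varepsilon I$.*

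*(b) Let $Z,\tilde Z,\Xi$ be random $d\times r$ matrices with $\|\tilde Z-Z\|_F^2=o_P(d)$. Suppose that the law of $[Z\ \Xi]$ is invariant under left multiplication by orthogonal matrices, and that $[Z\ \Xi]^T[Z\ \Xi]/d\to I_{2r}$ in probability. Obtain $\hat Z$ by encoding $\tilde Z$ and decoding with $Y=Z\Gamma^{1/2}+\Xi$, chunk by chunk, setting leftover rows to zero. Then (7) holds with probability tending to one.*

*Proof.* (a) Given $y$, each row of $z$ has covariance $D_{\beta'}$. Change coordinates linearly so that $D_{\beta'}$ becomes $I$ and $D$ becomes $\operatorname{diag}(\ell_j)$. Then $0<\ell_j\le1$ and $\sum_j\frac12\log_2(1/\ell_j)\le R'$.

Apply Lemma 7 to each coordinate, with its conditional mean given $y$ as side information. Use rate $\frac12\log_2(1/\ell_j)+\theta$ and distortion $\ell_j+\theta$. Let $\Psi$ be the resulting error matrix per row, so that $\Psi_{jj}\le\ell_j+\theta$.

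The message lowers the conditional entropy of the source by at most its length. The Gaussian maximum entropy bound therefore gives $\det\Psi\ge2^{-2r\theta}\prod_j\ell_j$. As $\theta\to0$, every limit point of $\Psi$ has diagonal $(\ell_j)$ and attains equality in Hadamard's inequality. Hence $\Psi\to\operatorname{diag}(\ell_j)$. For small $\theta$, the rate is at most $R'+\varepsilon$ and the error matrix in the original coordinates is at most $D+\frac\varepsilon2I$.

Now approximate the decoder in $L^2$ by a bounded continuous one. Then approximate the encoder, outside an event of small probability, by one that is constant on each of finitely many cubes and on their complement. Both changes to the error matrix can be made arbitrarily small.

(b) By invariance, the orthonormal polar factor of $[Z\ \Xi]$ is uniformly distributed. On the event of deficient rank, whose probability tends to zero, use an independent uniform frame instead. Multiply this factor by the square root of an independent $2r\times2r$ Wishart matrix with $d$ degrees of freedom. The result is a standard Gaussian matrix $[Z^\circ\ \Xi^\circ]$ at squared Frobenius distance $o_P(d)$ from $[Z\ \Xi]$.

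Let $\hat Z^\circ$ be the output of the code for the source $Z^\circ$ and side information $Y^\circ=Z^\circ\Gamma^{1/2}+\Xi^\circ$. By (a) and the law of large numbers,
$$(\hat Z^\circ-Z^\circ)^T(\hat Z^\circ-Z^\circ)/d\preceq D+(\varepsilon+o_P(1))I .$$

The map $(z,y)\mapsto g(f(z),y)$ is bounded and almost everywhere continuous. Its expected squared oscillation on a ball of radius $\theta$ around the Gaussian pair $(z,y)$ thus tends to zero with $\theta$. For each fixed $\theta$, all but $o_P(d)$ chunks of $(\tilde Z,Y)$ lie within $\theta$ of the corresponding chunks of $(Z^\circ,Y^\circ)$. Applying the law of large numbers to the oscillations and letting $\theta\to0$ gives $\|\hat Z-\hat Z^\circ\|_F^2=o_P(d)$. This proves (7). ∎

## E. Auxiliary results from literature

**Lemma 5** (Talagrand [19], applied conditionally). *For a random vector $X$ and any random variable $U$, there is a standard Gaussian vector $G$ on an enlarged probability space, independent of $U$, with*
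$$\mathbb E\|X-G\|^2\le2\,\mathbb E\,\mathrm{KL}(P_{X|U}\|\mathcal N(0,I)).$$

**Lemma 6** ([16, Theorem 2.1] in dimension one, where the monotone coupling is optimal). *Let a real random variable $X$ have a density, a finite second moment and distribution function $F$. Then*
$$\mathbb E[X\,\Phi^{-1}(F(X))]\ge e^{h(X)-h_0}.$$

**Lemma 7** (Wyner [14]). *Let $(x,y)$ be jointly Gaussian scalars with $\operatorname{Var}(x\mid y)=1$. Let $0<\ell\le1$ and $\theta>0$. For all large $p$, there is an encoder of $p$ i.i.d. copies of $x$ with at most $p(\frac12\log_2(1/\ell)+\theta)$ output bits such that a decoder observing the corresponding copies of $y$ attains mean squared error at most $\ell+\theta$ per symbol.*

**Lemma 8** (Hsu, Kakade and Zhang [20]). *If $\xi\in\mathbb R^n$ is $v$-sub-Gaussian, then for every $x>0$,*
$$\mathbb P\big[\|\xi\|^2>v(n+2\sqrt{nx}+2x)\big]\le e^{-x}.$$
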